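# Sharp trade-off between sparsity and distortion in additive vectorizations of persistence rank functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Topology, Persistent Homology, Haar Basis, Sparse Representation, Lower Bounds

## Abstract

Dong, Hu, Zhou and Lin vectorize a barcode by expanding its persistence rank function (PRF) in the tensor Haar basis, and they observe that the vectors are sparse. We determine, up to absolute constants, how much sparser an additive vectorization can be. Consider barcodes in $[0,1]$ with endpoints on a grid of step $2^{-n}$, and additive vectorizations that preserve the $L^2$ distance between the PRFs of all these barcodes within a factor $\kappa$. For $1\le L\le4^n$, the least possible worst-case number of nonzero coordinates on barcodes with at most $L$ bars has order
$$L\left(1+\frac{\log(4^n/L)}{\log 2\kappa}\right)^2 .$$
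The lower bound allows any dimension and requires no orthogonality. An explicit construction matches it. For rectangle barcodes in $k$ parameters, $4^n$ becomes $4^{kn}$, the exponent becomes $2k$, and the constants depend on $k$. For one-parameter barcodes with arbitrary endpoints in $[0,1]$, we also find the order of the number of coefficients needed in the best orthonormal basis or Parseval frame, for every $L$ and every error $\varepsilon\le L/2$. The Haar basis attains this order.

## 1. Introduction

Persistent homology summarizes a filtered space by a barcode, a multiset of intervals that record the births and deaths of homology classes. Most learning algorithms need this multiset to be converted into a vector. Dong, Hu, Zhou and Lin [1] do so in three steps. They form the PRF, reflect it across the diagonal, and take its first $4^n$ tensor Haar coefficients. They prove a stability theorem for the resulting vector and use it to classify porous structures.

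The Haar basis is chosen in [1] because a PRF is a sum of square steps, and the vectors are reported to be long but sparse. The stability theorem does not explain this choice, since the basis enters its proof only through Bessel's inequality. It is therefore natural to ask whether another representation is sparser.

Two representations mark the extremes. The Haar vector preserves $L^2$ distances between grid PRFs exactly, but a single bar can occupy about $n^2$ coordinates. The table of bar multiplicities uses one coordinate per bar, but it distorts these distances by a factor exponential in $n$. Counting parameters does not reveal what lies between them, because a bar is described by only $2n$ bits.

**Our contribution:** We find the whole trade-off between these extremes, up to constants, for additive vectorizations of grid barcodes (Theorem 4.1). If the distortion is bounded, no such vectorization improves on the worst-case sparsity of the Haar vector by more than a constant factor. To reach $O(n)$ coordinates per bar, distortion $2^{\Omega(\sqrt n)}$ is necessary, and distortion $2^{O(\sqrt n)}$ is sufficient. The single-bar lower bound persists when small coordinates may be discarded (Corollary 1), and the trade-off extends to rectangle barcodes in any fixed number of parameters (Theorem 5.1).

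We then remove the grid and consider approximation in orthonormal bases and Parseval frames (Theorem 4.2). For worst-case error $\varepsilon$ on $L$ bars, the fixed truncation of [1] needs at least a constant times $(L/\varepsilon)^4$ coefficients. Keeping the largest Haar coefficients reduces this greatly, and no other such system saves more than a further constant factor.

## 2. Related Work

We first recall work on rank functions, and then the lower bounds closest to ours.

**Vectorizing representations:** Robins and Turner [2] treated PRFs as elements of a Hilbert space. Their stability was studied in [1], by Skraba and Turner [3], and by Wang et al. [4]. These results compare distances and do not bound the number of nonzero coordinates. The Haar vector is additive over bars, as are persistence images [5].

**Approximation in arbitrary bases:** Lower bounds valid in every orthonormal system go back to Kashin [6]. Kashin and Temlyakov [7] obtained such bounds for classes of mixed smoothness. The closest predecessor of Theorem 4.2 is Kashin's theorem that indicators of intervals have worst-case $m$-term error at least $C^{-m}$ in every orthonormal system [8]. For the square of a single bar, we show that the optimal error is $2^{-\Theta(\sqrt m)}$. When $L$ is large, our bound has the same order as the $L^2$ metric entropy of bivariate distribution functions, found by Blei, Gao and Li [9]. An entropy bound does not by itself control the best $m$ terms of an arbitrary basis.

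The proof of Theorem 4.2 uses the ideal thresholding risk of Donoho and Johnstone [10] and a multiplicative inequality of Gagliardo–Nirenberg type. Kashin [11] related such inequalities to lower bounds for orthonormal systems.

**Range counting:** A PRF counts the points of a diagram in a quadrant. Pătraşcu [12] and Larsen [13] proved lower bounds of order $(\log N/\log\log N)^2$ for dynamic weighted planar range counting. Matoušek, Nikolov and Talwar [14] showed that the $\gamma_2$ norm of the $D$-dimensional prefix matrix has order $\log^D N$. Lin, Mirrokni and Woodruff [15] used Haar projections to bound factorizations of the one-dimensional prefix matrix.

The case $L=\kappa=1$ of Theorem 4.1 is close to these results. They constrain both the encoding and the decoding, whereas we require no sparsity of the decoding. We are not aware of an earlier sharp bound in terms of distortion. Testing against Haar functions of all shapes is an idea of Roth [16], and our construction adapts the wide trees used for partial sums.

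## 3. Vectorization of Barcode

This section fixes the model and describes the construction. Logarithms have base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, except that the constants may depend on $k$ when there are $k$ parameters.

### 3.1. PRF and Additive Vectorizations

As in [1], we rescale the filtration range to $[0,1]$. A barcode $Bc$ is a finite multiset of bars $(b,d)$ with $0\le b<d\le1$. Its *extended PRF* is
$$\widetilde r_{Bc}=\sum_{(b,d)\in Bc}\rho_{b,d},\qquad \rho_{b,d}=\mathbf 1_{[b,d]\times[b,d]}\in L^2([0,1]^2).$$
Let $\mathcal B_n$ be the set of barcodes with endpoints in $2^{-n}\mathbb Z$. On $\mathcal B_n$, the extended PRF lies in the span of the first $4^n$ tensor Haar functions. Hence the feature vectors of [1] satisfy $\|v-v'\|_2=\|\widetilde r_{Bc}-\widetilde r_{Bc'}\|_2$.

A map $\Phi$ from barcodes to $\ell^2$ is *additive* if $\Phi(Bc)$ is the sum of the vectors assigned to the bars of $Bc$. It has *distortion at most $\kappa$* if
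$$\|\widetilde r_{Bc}-\widetilde r_{Bc'}\|_2\le\|\Phi(Bc)-\Phi(Bc')\|_2\le\kappa\|\widetilde r_{Bc}-\widetilde r_{Bc'}\|_2 \tag{1}$$
for all barcodes in its domain, whatever their number of bars. Let $s_\Phi(L)$ be the largest number of nonzero coordinates of $\Phi(Bc)$ over barcodes with at most $L$ bars.

### 3.2. Vector Generation by Sibling Differences

Fix an integer $\ell\ge1$. Put $J=\lceil n/\ell\rceil$, $n_0=0$, and $n_j=n-(J-j)\ell$ for $1\le j\le J$. Let $f$ be a function on $[0,1]$ that is constant on dyadic intervals of length $2^{-n}$, and write $f_I$ for its mean on $I$.

The vector $T_\ell f$ consists of blocks $0,\dots,J$. Block $0$ is the number $\int f$. Block $j\ge1$ lists
$$2^{\ell-n_j/2}(f_{I'}-f_I)$$
for all adjacent dyadic intervals $I,I'$ of length $2^{-n_j}$ that lie in a common dyadic interval of length $2^{-n_{j-1}}$. We vectorize a barcode by
$$\Phi_\ell(Bc)=(T_\ell\otimes T_\ell)\,\widetilde r_{Bc}.$$
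Up to a rescaling of coordinates, $\Phi_1$ is the Haar vector. Increasing $\ell$ skips scales, which removes nonzero coordinates and increases the distortion.

## 4. Theoretical Limits: Sparsity

We first count nonzero coordinates on a grid, and then allow arbitrary endpoints and approximation errors.

### 4.1. Sparsity and Distortion

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $1\le L\le4^n$ and $\kappa\ge1$, and put*
$$S=L\left(1+\frac{\log(4^n/L)}{\log2\kappa}\right)^2.$$

1. *Every additive $\Phi:\mathcal B_n\to\ell^2$ of distortion at most $\kappa$ satisfies $s_\Phi(L)\ge cS$.*
2. *Some additive $\Phi$ of distortion at most $\kappa$, depending only on $n$ and $\kappa$, satisfies $s_\Phi(L)\le CS$. One can take the Haar vector if $\kappa<16$, and a map $\Phi_\ell$ otherwise.*

*Proof.* See Appendices A and B. □

The idea of the lower bound is as follows. Signed combinations of nine bars produce Haar functions of about $n^2$ different shapes, and $\Phi$ must detect each shape at each position. We show that, on average, one nonzero entry in the vector of a bar serves only $O(\log^22\kappa)$ shapes.

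The obstruction does not depend on coordinates being exactly zero.

**Corollary 1.** *Let $\Phi$ be additive with distortion at most $\kappa$ on all barcodes in $[0,1]$, and let $0<\varepsilon\le1/32$. Suppose that the vector of every single bar is within distance $\varepsilon$ of a vector with at most $m$ nonzero coordinates. Then*
$$m\gtrsim\left(1+\frac{\log(1/\varepsilon)}{\log2\kappa}\right)^2.$$

*Proof.* See Appendix A. □

### 4.2. Approximation in Orthonormal Bases and Frames

Call a countable family $\Psi=(u_\nu)$ in $L^2([0,1]^2)$ a *Parseval frame* if $\sum_\nu\langle f,u_\nu\rangle^2=\|f\|_2^2$ for every symmetric $f$. Every orthonormal basis is one.

Let $m_\Psi(L,\varepsilon)$ be the least $m$ with the following property. For each barcode with at most $L$ bars, one can select at most $m$ of the coefficients $\langle\widetilde r_{Bc},u_\nu\rangle$ so that the others have $\ell^2$ norm at most $\varepsilon$. The selection may depend on the barcode. For an orthonormal basis, this is best $m$-term approximation in $L^2$.

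**Theorem 4.2.** *Let $L\ge1$ and $0<\varepsilon\le L/2$. Put $\Lambda=\log(L/\varepsilon)$ and*
$$M=L\,\Lambda\,\log\left(1+\frac{\sqrt\Lambda}{\varepsilon}\right).$$
*Every Parseval frame satisfies $m_\Psi(L,\varepsilon)\gtrsim M$. The tensor Haar basis satisfies $m_{\rm Haar}(L,\varepsilon)\lesssim M$.*

*Proof.* See Appendix C. □

For one bar, $M\asymp\log^2(1/\varepsilon)$. For $\varepsilon\ge\sqrt\Lambda$, we have $M\asymp(L/\varepsilon)\log^{3/2}(L/\varepsilon)$.

For comparison, keep the first $4^n$ coefficients as in [1], and take $L$ copies of the bar $(0,1/3)$. The squared error for the one-dimensional indicator is $\frac29 2^{-n}$, so the squared error for the extended PRF is at least $\frac2{27}L^22^{-n}$. Error at most $\varepsilon$ therefore requires $4^n\gtrsim(L/\varepsilon)^4$.

## 5. Application: Rectangle Barcodes

Rectangles take the place of bars in decompositions of multiparameter rank invariants [17]. A *$k$-parameter rectangle barcode* is a finite multiset of boxes $R=\prod_{\mu=1}^k[b_\mu,d_\mu]\subset[0,1]^k$ with $b_\mu<d_\mu$. Its extended PRF is $\sum_R\mathbf 1_{R\times R}$. On pairs $s\le t$, this is the rank invariant of the direct sum of the box modules. Additivity, distortion and $s_\Phi$ are defined as before.

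**Theorem 5.1.** *Let $k,n\ge1$, $1\le L\le4^{kn}$ and $\kappa\ge1$. Consider additive maps of distortion at most $\kappa$ on the $k$-parameter rectangle barcodes with endpoints in $2^{-n}\mathbb Z$. Up to constants depending only on $k$, the least value of $s_\Phi(L)$ is*
$$L\left(1+\frac{\log(4^{kn}/L)}{\log2\kappa}\right)^{2k}.$$

*Proof.* See Appendices A and B, which treat every $k$. □

## 6. Discussion and Conclusion

In the worst case, the sparsity observed in [1] is optimal up to a constant factor among additive vectorizations of bounded distortion. The fixed truncation can be improved substantially by keeping the largest coefficients. At a given resolution, any further gain in the order of sparsity must be paid for in distortion, at the rate given by Theorem 4.1.

The results have limits. They do not cover non-additive maps, or maps that preserve distances only on a particular data set, such as the learned reduction layer of [1]. They say nothing about classification accuracy, and we have not optimized the constants. It would be interesting to find a common extension of Theorems 4.1 and 4.2 that is sharp in $L$, $\varepsilon$ and $\kappa$ simultaneously.

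## Appendix A: Proof of the Lower Bounds in Theorems 4.1 and 5.1

Put $D=2k$, so that Theorem 4.1 is the case $D=2$. Let $N=2^{n-1}$ and $G=\{0,\dots,N-1\}^D$. For $U:G\to\mathbb R$, let $\partial U$ be the result of taking one forward difference in each variable. It is defined on $G^-=\{0,\dots,N-2\}^D$. Norms of arrays use counting measure.

For $n\ge3$, let $\Gamma=\{0,\dots,N/2-1\}^D$. A *shape* is a vector $i\in\{0,\dots,n-3\}^D$, and $|i|=\sum_\mu i_\mu$. For $z\in\Gamma$, define the unit vector
$$h_{z,i}=\bigotimes_{\mu=1}^D2^{-(i_\mu+1)/2}\left(\mathbf 1_{[z_\mu+2^{i_\mu},\,z_\mu+2^{i_\mu+1})}-\mathbf 1_{[z_\mu,\,z_\mu+2^{i_\mu})}\right),$$
which is supported in $G^-$. Put $c_U(z,i)=\langle\partial U,h_{z,i}\rangle$. By telescoping, $c_U(z,i)$ is a linear combination of the $3^D$ values
$$U(z+\alpha2^i),\qquad\alpha\in\{0,1,2\}^D,\quad\alpha2^i=(\alpha_\mu2^{i_\mu})_\mu. \tag{2}$$

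**Lemma 1.** *Suppose that $\|\partial U\|_2\le1$, and let $E$ be the support of $U$. Then*
$$\sum_i2^{-|i|-D}\sum_{z\in\Gamma}c_U(z,i)^2\le1. \tag{3}$$
*Moreover, for $0<\lambda\le1$, the sets $Z_i=\{z\in\Gamma:|c_U(z,i)|\ge\lambda\}$ satisfy*
$$\sum_i|Z_i|\lesssim|E|\log^D(2/\lambda). \tag{4}$$

*Proof.* Fix $y\in G$. The vectors $h_{z,i}$ with $z_\mu\equiv y_\mu\pmod{2^{i_\mu+1}}$ for all $\mu$ belong to one translated Haar system, so they are orthonormal. For uniformly random $y$, a given pair $(z,i)$ satisfies these congruences with probability $2^{-|i|-D}$. Averaging Bessel's inequality gives (3).

For (4), let $p$ be the least integer with $2^p\ge12\cdot4^D\lambda^{-2}$. Put $i^*_\mu=\max(i_\mu-p,0)$. A *$j$-cell* is a product of dyadic intervals of $\mathbb Z$ with lengths $2^{j_1},\dots,2^{j_D}$. The set $\Gamma$ is a union of $i^*$-cells.

**Step 1: few shapes are active.** Translating the $\mu$th factor of $h_{z,i}$ by an integer $0\le t\le2^{i_\mu}$ changes it by a vector of squared norm $3t2^{-i_\mu}$. If $z$ and $z'$ lie in the same $i^*$-cell, it follows that
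$$\|h_{z,i}-h_{z',i}\|_2\le D\sqrt{3\cdot2^{-p}}\le\lambda/2.$$
Thus $|c_U(\cdot,i)|\ge\lambda/2$ on every $i^*$-cell that meets $Z_i$.

Call $i$ *active* if $Z_i\ne\emptyset$. An $i^*$-cell has at least $2^{|i|-Dp}$ points. Hence each active shape contributes at least $2^{-D-Dp}\lambda^2/4\ge2^{-(D+1)p}$ to (3). There are therefore at most $2^{(D+1)p}$ active shapes.

**Step 2: small shapes.** By (3), the shapes with $2^{|i|}\le2^{-p}|E|$ contribute at most $\lambda^{-2}2^{D-p}|E|\le|E|$ to (4).

**Step 3: large shapes.** Let $i$ be active with $2^{|i|}>2^{-p}|E|$. Then
$$2^{|i^*|}>2^{-(D+1)p}|E|. \tag{5}$$
Let $F=\mathbf 1_E$ on $\mathbb Z^D$, and let $P_j$ be the orthogonal projection that averages over $j$-cells.

Take $z\in Z_i$. By Step 1 and (2), every $z'$ in the $i^*$-cell of $z$ satisfies $\sum_\alpha F(z'+\alpha2^i)\ge1$. Translation by $\alpha2^i$ maps $i^*$-cells to $i^*$-cells. Averaging over $z'$ thus gives $\sum_\alpha(P_{i^*}F)(z+\alpha2^i)\ge1$. By the triangle inequality in $\ell^2$,
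$$|Z_i|\le9^D\|P_{i^*}F\|_2^2. \tag{6}$$

Let $P^\mu_j$ average over dyadic intervals of length $2^j$ in the $\mu$th variable only. Set $w=2(D+1)p$ and
$$Q_i=\prod_{\mu=1}^D\left(P^\mu_{i^*_\mu}-P^\mu_{i^*_\mu+w}\right).$$
All these projections commute. Consequently $P_{i^*}\le Q_i+\sum_\mu P_{i^*+we_\mu}$, where $e_\mu$ is the $\mu$th coordinate vector. For any $j$,
$$\|P_jF\|_2^2=2^{-|j|}\sum_{j\text{-cells }\Delta}|E\cap\Delta|^2\le2^{-|j|}|E|^2.$$
Together with (5), this yields
$$\|P_{i^*}F\|_2^2\le\|Q_iF\|_2^2+D\,2^{-(D+1)p}|E|. \tag{7}$$
By Step 1, the last terms in (7) sum to at most $D|E|$ over the active shapes.

Finally, $Q_i$ is the sum of the mutually orthogonal projections $\prod_\mu(P^\mu_{j_\mu}-P^\mu_{j_\mu+1})$ over all $j$ with $i^*_\mu\le j_\mu<i^*_\mu+w$. These inequalities force $j_\mu-w<i_\mu\le j_\mu+p$. Each $j$ thus occurs for at most $(w+p)^D$ shapes, and
$$\sum_i\|Q_iF\|_2^2\le(w+p)^D|E|.$$
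Combining this with (6), (7) and Step 2 proves (4), because $p\lesssim\log(2/\lambda)$. □

**Proof of the lower bounds.** For $z=(x_1,y_1,\dots,x_k,y_k)\in G$, let
$$R_z=\prod_{\mu=1}^k\left[\tfrac12-(x_\mu+1)2^{-n},\ \tfrac12+(y_\mu+1)2^{-n}\right],\qquad\rho_z=\mathbf 1_{R_z\times R_z}.$$
Every integer combination of boxes is a difference of two barcodes. By scaling and continuity, (1) therefore extends to real combinations of the $\rho_z$ and the corresponding combinations of the $\Phi(R_z)$.

We will use one observation twice. If some box in a list has a nonzero $\nu$th coordinate, and each entry of the list is kept independently with probability $1/2$, then the resulting barcode has a nonzero $\nu$th coordinate with probability at least $1/2$. This follows by conditioning on all the other choices.

**Step 1: a linear bound.** On the region where $s_\mu<\frac12<t_\mu$ for all $\mu$, the functions $\rho_z(s,t)$ are indicators of distinct boxes anchored at the same corner. They form a triangular system and are linearly independent. The vectors $\Phi(R_z)$ are then independent as well.

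Choose $L'=\min(L,N^D)\ge2^{-D}L$ of these vectors. The union of their supports has at least $L'$ elements. The observation gives $s_\Phi(L)\ge L'/2$.

Put $X=\log(2^{Dn}/L)$. The bound just proved suffices if $X<6D\log2\kappa$. We assume from now on that $X\ge6D\log2\kappa$. In particular, $n\ge6$.

**Step 2: every shape must be detected.** Take the mixed difference $\partial\rho_z$ with respect to $z$. For $k=1$, it is the indicator of one off-diagonal grid square and its mirror image, and different $z\in G^-$ give disjoint sets up to boundaries. For general $k$, it is a tensor product of such indicators. Hence the functions $\partial\rho_z$ are orthogonal and have a common norm $\gamma>0$.

Define $U_\nu(z)=\Phi(R_z)_\nu/(\kappa\gamma)$, and let $E_\nu$ be the support of $U_\nu$. Applying (1) to $\sum_zf(z)\partial\rho_z$ gives
$$\kappa^{-2}\|f\|_2^2\le\sum_\nu\langle\partial U_\nu,f\rangle^2\le\|f\|_2^2$$
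for every array $f$ on $G^-$. The right inequality implies $\|\partial U_\nu\|_2\le1$. The left inequality, with $f=h_{z,i}$, implies
$$\sum_\nu\min\left(1,\kappa^2c_{U_\nu}(z,i)^2\right)\ge1. \tag{8}$$

**Step 3: the contribution of one coordinate.** Let $\mathcal J$ consist of the integer vectors $i$ with $0\le i_\mu\le X/(2D)$. They are shapes, because $X/(2D)\le n/2\le n-3$. Also $|\mathcal J|\ge(X/2D)^D$. Put
$$A_\nu=\sum_{i\in\mathcal J}\sum_{z\in\Gamma}\min\left(1,\kappa^2c_{U_\nu}(z,i)^2\right).$$
Since $\min(1,\kappa^2c^2)=\int_0^1\mathbf 1\{|c|\ge\sqrt\tau/\kappa\}\,d\tau$, inequality (4) gives
$$A_\nu\lesssim|E_\nu|\int_0^1\log^D(2\kappa/\sqrt\tau)\,d\tau\lesssim|E_\nu|\log^D2\kappa.$$
On the other hand, $|i|\le X/2$ on $\mathcal J$, and $\kappa^2\le2^{X/2}$. So (3) gives
$$A_\nu\le\kappa^22^{X/2+D}\le4^DN^D/L.$$
By (8), $\sum_\nu A_\nu\ge|\Gamma||\mathcal J|\gtrsim N^DX^D$. Combining the last three estimates, we obtain
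$$\sum_\nu\min\left(1,\frac{L|E_\nu|}{N^D}\right)\gtrsim L\left(\frac X{\log2\kappa}\right)^D. \tag{9}$$

**Step 4: a random barcode.** Draw $L$ independent uniform points $z\in G$, and keep each corresponding box with probability $1/2$. Some draw lies in $E_\nu$ with probability at least $\frac12\min(1,L|E_\nu|/N^D)$. By the observation, the expected number of nonzero coordinates is at least one quarter of the left side of (9). Some barcode with at most $L$ boxes attains at least this number. □

**Proof of Corollary 1.** Let $n\ge1$ be the largest integer with $4^{n+1}\varepsilon\le1/2$, so that $n\asymp\log(1/\varepsilon)$. Assign to each grid bar its sparse approximant, and extend additively to a map $\Phi'$ on $\mathcal B_n$.

Let $f=\sum a_{b,d}\rho_{b,d}$ be the difference of two extended PRFs from $\mathcal B_n$. By inclusion–exclusion, each $a_{b,d}$ is an alternating sum of the values of $f$ on the at most four grid squares with vertex $(b,d)$. Thus
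$$\sum|a_{b,d}|\le4^{n+1}\|f\|_1\le4^{n+1}\|f\|_2.$$
Replacing $\Phi$ by $\Phi'$ therefore changes the difference of the two vectors by at most $\|f\|_2/2$. Hence $2\Phi'$ has distortion at most $2\kappa+1$, and $s_{2\Phi'}(1)\le m$. Apply Theorem 4.1 with $L=1$. □

## Appendix B: Proof of the Upper Bounds in Theorems 4.1 and 5.1

Let $f_1,\dots,f_q$ be real numbers with mean $\bar f$, where $q\le2^\ell$. Then
$$\sum_a(f_a-\bar f)^2\le4^\ell\sum_{a<q}(f_{a+1}-f_a)^2\le4^{\ell+1}\sum_a(f_a-\bar f)^2.$$
The first inequality follows from $|f_a-\bar f|\le\sum_{a'}|f_{a'+1}-f_{a'}|$ and Cauchy–Schwarz. The second follows from $(x-y)^2\le2x^2+2y^2$.

Apply these inequalities to each family of sibling intervals in Section 3.2. The differences of the conditional expectations of $f$ at successive levels $n_j$ are orthogonal, so
$$\|f\|_2\le\|T_\ell f\|_2\le2^{\ell+1}\|f\|_2.$$
Singular values multiply under tensor products. Applying $T_\ell^{\otimes D}$ to the extended PRF therefore gives an additive map of distortion at most $2^{D(\ell+1)}$.

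Block $j$ of $T_\ell f$ has at most $2^{n_j}$ entries. If $f$ is the indicator of an interval, at most four are nonzero, two for each endpoint. For a barcode with at most $L$ boxes, block $(j_1,\dots,j_D)$ of the tensor product thus has at most
$$\min\left(4^DL,\ 2^{n_{j_1}+\dots+n_{j_D}}\right)$$
nonzero entries.

Put $g=\sum_\mu(J-j_\mu)$ and $X=\log(2^{Dn}/L)$. For all $j$, including $j=0$, we have $n_j\le n-(J-j-1)\ell$. Hence $2^{\sum_\mu n_{j_\mu}}\le L\,2^{X-\ell(g-D)}$. At most $(g+1)^{D-1}$ blocks have a given value of $g$. It follows that
$$s_\Phi(L)\le4^DL\sum_{g\ge0}(g+1)^{D-1}\min\left(1,2^{X-\ell(g-D)}\right)\lesssim L(1+X/\ell)^D,$$
where the last step splits the sum at $g=D+\lceil X/\ell\rceil$.

If $\kappa\ge4^D$, take $\ell=\lfloor(\log\kappa)/D\rfloor-1$. The distortion is then at most $\kappa$, and $\ell\asymp\log2\kappa$. If $\kappa<4^D$, take the tensor Haar transform. It has distortion $1$ and the same zero entries as $T_1^{\otimes D}$. □

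## Appendix C: Proof of Theorem 4.2

Replacing each $u_\nu$ by its symmetric part changes no coefficient. We may therefore assume that the $u_\nu$ are symmetric, and the Parseval identity then gives $\|u_\nu\|_2\le1$.

Put $C_0=1$, and for $j\ge1$ put $C_j(x)=\sqrt2\cos\pi jx$ and $S_j(x)=\sqrt2\sin\pi jx$. For $j,l\ge1$, let $\psi_{jl}$ be the symmetric function that equals $\sqrt2\,S_j(1-2s)S_l(2t-1)$ on $[0,\frac12]\times[\frac12,1]$ and vanishes on the two diagonal squares of side $\frac12$. The functions $\psi_{jl}$ are orthonormal.

**Lemma 2.** *Let $u$ be symmetric with $\|u\|_2\le1$. On $[0,1]^2$, define $U(x,y)=\langle u,\rho_{(1-x)/2,\,(1+y)/2}\rangle$. Put $V=U-\int U$ and $\tau=\|V\|_2$. Then*
$$\tau^2\gtrsim\sum_{j,l\ge1}\frac{\langle u,\psi_{jl}\rangle^2}{(jl)^2},\qquad\|V\|_4^4\lesssim\tau^3.$$

*Proof.* Splitting the bar at $\frac12$ gives
$$U(x,y)=A(x)+B(y)+\frac12\int_0^x\!\!\int_0^yu\left(\tfrac{1-x'}2,\tfrac{1+y'}2\right)dy'\,dx'.$$
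Here $A$ and $B$ are absolutely continuous. We have $A'(x)=\int_{(1-x)/2}^{1/2}u(\frac{1-x}2,t)\,dt$ almost everywhere, and a similar formula holds for $B'$. By Cauchy–Schwarz, $U_x$, $U_y$ and $U_{xy}$ have $L^2$ norms at most $2$.

Let $\widehat V_{jl}=\langle V,C_j\otimes C_l\rangle$, so that $\widehat V_{00}=0$. Integration by parts gives $\int_0^1\phi\,C_j=-(\pi j)^{-1}\int_0^1\phi'S_j$ for $j\ge1$. Applying this in both variables yields
$$\widehat V_{jl}=\frac{\langle u,\psi_{jl}\rangle}{\sqrt2\,\pi^2jl}\qquad(j,l\ge1),$$
which proves the first claim. Apply it also in one variable to $\widehat V_{j0}$ and $\widehat V_{0l}$. Bessel's inequality for $U_x$, $U_y$ and $U_{xy}$ then gives
$$\sum_{j,l\ge0}\omega_{jl}^2\widehat V_{jl}^2\lesssim1,\qquad\omega_{jl}=(1+j)(1+l). \tag{10}$$

We use the Sobolev embedding $H^{1/4}\subset L^4$ on the circle (see [18]). For even functions, it states that
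$$\Big\|\sum_j\alpha_jC_j\Big\|_4^2\lesssim\sum_j(1+j)^{1/2}\alpha_j^2.$$
Write $V=\sum_jC_j(x)V_j(y)$. Apply the embedding in $x$, then Minkowski's inequality, then the embedding in $y$. This gives
$$\|V\|_4^2\lesssim\Big\|\sum_j(1+j)^{1/2}V_j^2\Big\|_2\le\sum_j(1+j)^{1/2}\|V_j\|_4^2\lesssim\sum_{j,l}\omega_{jl}^{1/2}\widehat V_{jl}^2.$$
By Hölder's inequality and (10), the last sum is at most
$$\Big(\sum\widehat V_{jl}^2\Big)^{3/4}\Big(\sum\omega_{jl}^2\widehat V_{jl}^2\Big)^{1/4}\lesssim\tau^{3/2}.\qquad\square$$

**Lemma 3.** *There is an absolute constant $c_0>0$ such that the following holds for all integers $a,h\ge0$. Take $K=2^a$ independent bars, uniform on $[0,\frac12]\times[\frac12,1]$. Let $Y_\nu$ be the coefficients of their extended PRF in a Parseval frame. Then*
$$\mathbb E\sum_\nu\min\left(1,2^{a+h}Y_\nu^2\right)\ge c_0\,2^a(h+1)(a+h+1).$$

*Proof.* Put $\theta^2=2^{-a-h}$ and $\varphi(x)=\min(Kx,\theta^2K\sqrt x,\theta^2)$. Fix $\nu$, write $Y=Y_\nu$, and use the notation of Lemma 2 with $u=u_\nu$. We first show that
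$$\mathbb E\min(\theta^2,Y^2)\gtrsim\varphi(\tau^2). \tag{11}$$
We may assume $\tau>0$. The variable $Y$ is a sum of $K$ independent copies of $U$. With $\bar U=\int U$, independence and Lemma 2 give
$$\mathbb EY^2=K^2\bar U^2+K\tau^2,\qquad\mathbb EY^4\le8\left(K^4\bar U^4+3K^2\tau^4+K\|V\|_4^4\right)\lesssim(\mathbb EY^2)^2+K\tau^3.$$
By Cauchy–Schwarz,
$$\mathbb E\min(\theta^2,Y^2)\ge\mathbb E\frac{Y^2}{1+Y^2/\theta^2}\ge\frac{(\mathbb EY^2)^2}{\mathbb EY^2+\theta^{-2}\mathbb EY^4}\gtrsim\left(\frac1{K\tau^2}+\frac1{\theta^2}+\frac1{\theta^2K\tau}\right)^{-1}.$$
This proves (11).

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Also $\sum_{j,l}\langle u_\nu,\psi_{jl}\rangle^2\le1$. So (11), Lemma 2 and Jensen's inequality give
$$\mathbb E\min(\theta^2,Y_\nu^2)\gtrsim\sum_{j,l\ge1}\langle u_\nu,\psi_{jl}\rangle^2\,\varphi\big((jl)^{-2}\big).$$
Summing over $\nu$ and using the Parseval identity for each $\psi_{jl}$, we obtain
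$$\mathbb E\sum_\nu\min(\theta^2,Y_\nu^2)\gtrsim\sum_{j,l\ge1}\varphi\big((jl)^{-2}\big).$$

There are $(q+1)2^q$ pairs with $\lfloor\log j\rfloor+\lfloor\log l\rfloor=q$, and each has $jl<2^{q+2}$. For $a\le q\le a+h$, each such pair contributes at least $\varphi(4^{-q})/16=2^{-h-q}/16$. The last sum is therefore at least $2^{-h}(h+1)(a+h+1)/32$. Divide by $\theta^2$. □

**Proof of the lower bound.** Write $m=m_\Psi(L,\varepsilon)$ and $\xi=\sqrt\Lambda/\varepsilon$. Then $L\xi=2^\Lambda\sqrt\Lambda$ and $M=L\Lambda\log(1+\xi)\lesssim2^\Lambda\Lambda^{3/2}$.

The barcode with $L$ copies of $(0,1)$ has extended PRF of norm $L>\varepsilon$, so $m\ge1$. This proves the claim when $\Lambda$ is bounded by an absolute constant. We may thus assume that $\Lambda$ is large enough for the integer
$$w=\left\lfloor\log\left(c_04^\Lambda\Lambda/16\right)\right\rfloor$$
to satisfy $w\ge\Lambda$. Put $a=\min(\lfloor\log L\rfloor,\lfloor w/2\rfloor)$ and $h=w-2a$.

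Repeat each random bar of Lemma 3 exactly $\lfloor L/2^a\rfloor\ge L/2^{a+1}$ times. The resulting barcode has at most $L$ bars. Hence, after at most $m$ of the $Y_\nu$ are removed, the rest have norm at most $2^{a+1-\Lambda}$. Lemma 3 now gives
$$c_02^a(h+1)(a+h+1)\le m+2^{a+h}4^{a+1-\Lambda}=m+2^a2^{w+2}4^{-\Lambda}\le m+2^ac_0\Lambda/4.$$
Since $a+h+1\ge w/2\ge\Lambda/2$, we conclude that $m\ge c_02^a(h+1)\Lambda/4$.

Note that $2^w\asymp(L\xi)^2$. If $a=\lfloor w/2\rfloor$, then $2^a\gtrsim L\xi\gtrsim L\log(1+\xi)$. Otherwise $2^a\asymp L$ and $2^h\asymp\xi^2$, so $h+1\gtrsim\log(1+\xi)$. In both cases $m\gtrsim M$. □

**Proof of the upper bound.** Say that a one-dimensional Haar function has level $i$ if its support has length $2^{-i}$. The indicator of an interval has at most two nonzero coefficients at each level, and each has modulus at most $2^{-i/2}$.

The *order* of a tensor Haar function is the sum of its two levels. There are at most $4(q+1)2^q$ functions of order $q$. For a barcode with at most $L$ bars, the coefficients of order $q$ thus include at most $4(q+1)\min(2^q,L)$ nonzero entries. Their $\ell^1$ norm is at most $4(q+1)L2^{-q/2}$.

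Let $Q=\lceil\log(L\xi(1+\xi))\rceil$. Since $L\xi=2^\Lambda\sqrt\Lambda\ge2$ and $\xi\le L\xi$, we have $1\le Q\lesssim\Lambda$. Select all nonzero coefficients of order at most $Q$. Their number is at most
$$4(Q+1)\sum_{q\le Q}\min(2^q,L)\lesssim\Lambda L\log(1+2^Q/L)\lesssim M.$$

The remaining coefficients have $\ell^1$ norm $\Sigma\lesssim\Lambda L2^{-Q/2}$. Select also the $m'=\lfloor\Sigma^2/\varepsilon^2\rfloor$ largest of them. Each unselected coefficient has modulus at most $\Sigma/(m'+1)$, so their squares sum to at most $\Sigma^2/(m'+1)\le\varepsilon^2$. Finally,
$$m'\lesssim\Lambda L^2\xi^2\,2^{-Q}\le L\Lambda\frac{\xi}{1+\xi}\le M.$$
Thus $O(M)$ Haar coefficients suffice. □
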